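# Minimax Recovery of Graph Neural Network Outputs from One Noisy Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) are often evaluated on graphs whose edges were recorded with errors. When a fixed fraction of the edges is wrong, the resulting output error does not vanish as the graph grows. This paper determines how accurately the clean output can still be recovered. We observe one copy of an arbitrary graph on $n$ nodes, in which edges are deleted with constant probability and non-edges are inserted with probability $O(1/n)$. For Lipschitz mean-aggregation GNNs of fixed depth $L$ and any width $w$, we prove that the minimax error for the pooled output is
$$\min\{w^{L/2}/\log n,\ 1/\sqrt{\log n}\},$$
up to a power of $\log\log n$. No degree bound or generative model is assumed. At fixed width, all such networks can be recovered simultaneously. For a single ReLU layer, and for the eigenvalue distribution of the normalized shift operator, we obtain the exact order $1/\log n$. The estimator adds further noise to the graph and extrapolates a low-degree surrogate of the network back to zero noise.

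**Index Terms:** Graph neural network, noisy network, minimax estimation, simulation extrapolation, spectral density.

## I. Introduction

Graph neural networks compute node representations by repeatedly averaging features over neighborhoods and applying nonlinear maps [1], [2]. The neighborhoods come from a measured graph, which may miss true edges and contain false ones. A standard model treats these deletions and insertions as independent [3].

Stability theory bounds the difference between the outputs on the measured and true graphs. Such bounds are known for norm-bounded perturbations [4], random deletions [5], and random deletions with insertions [6]. They describe the plug-in estimator, which runs the network on the measured graph. At fixed error rates, this estimator is inconsistent on sparse graphs.

Network statistics has studied how to remove such errors. The effect of edge noise on subgraph counts is analyzed in [7], and corrected estimators of subgraph densities are given in [8]. The work [9] obtains minimax rates for motif counts in sampled graphs of bounded degree. In [10], Schatten norms are estimated from sampled matrix entries. The work [11] treats node regression with contaminated edges under a latent geometric model.

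These results rely on a polynomial target or on structure in the underlying graph. A GNN output is not a low-degree polynomial in the edges, because each layer divides by unknown degrees and applies a nonsmooth map. Polynomial approximation handles a single nonsmooth function of independent measurements [12]–[14]. Applying it to each of $L$ layers, however, multiplies the degrees. To our knowledge, it has been open whether GNN outputs can be estimated consistently from one noisy copy of an arbitrary graph, and at what rate.

We answer both questions, the second up to a power of $\log\log n$. Our contributions are as follows.

*1. Denoising without degree bounds.* Every bounded statistic of a $k$-step branching random walk can be recovered with error $C^kn^{-c}$, uniformly over all graphs (Theorem 1).

*2. Recovery of deep networks.* A Lipschitz GNN of fixed width and depth is within $\eta$ of a rescaled walk statistic with only $\eta^{-1}\operatorname{polylog}(1/\eta)$ steps (Proposition 1). Layerwise polynomial substitution would use order $\eta^{-L}$ steps. This yields the upper bound for every width (Theorem 2).

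*3. Lower bounds.* No estimator improves on the stated rate, including its dependence on $w^L$ (Theorem 3). The rate $1/\log n$ is already unavoidable for one fixed ReLU layer, and for the graph spectrum (Propositions 2 and 3).

Several ingredients come from earlier work. Adding noise and extrapolating backwards is the SIMEX method [15], and complex-analytic bounds on noise inversion appear in population recovery [16], [17]. Our surrogate rewrites quantum mean estimation [18], [19] as a polynomial, in the spirit of [20]. It is composed across layers by multilevel Monte Carlo [21], as in quantum algorithms for nested expectations [22], [23]. The estimator itself is classical. The lower bound uses secret sharing from linear codes [24]; see [25] for the connection to polynomial approximation. We prove the versions that we need.

**Outline.** Sections II and III define the networks and the estimation problem. Section IV treats walk statistics, and Section V treats GNNs and graph filters. Section VI discusses limitations. Longer proofs are in the appendices.

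**Notation.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The Euclidean norm is $\|\cdot\|$, the closed unit ball of $\mathbb R^w$ is $\mathbb B$, and the standard basis vectors are $\mathbf e_a$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $L$ and on the noise parameters $\epsilon_1,b$ defined below. Throughout, $n$ is sufficiently large in terms of the same parameters.

## II. Preliminaries

**Graph Basics.** We identify a simple undirected graph on $[n]$ with its adjacency matrix $A$. The closed neighborhood $\mathcal N_A[v]$ consists of $v$ and its neighbors, and $d_v=|\mathcal N_A[v]|\ge1$. The shift operator is $P=D^{-1}(A+I)$, where $D=\operatorname{diag}(d_v)$. It has the same eigenvalues as $D^{-1/2}(A+I)D^{-1/2}$, and these lie in $[-1,1]$.

**GNN.** Each node has a feature $x_v\in\mathbb B$. Starting from $h_v^0=x_v$, a network of depth $L$ and width $w$ computes
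$$
\bar h_v^{\ell-1}=\frac1{d_v}\sum_{u\in\mathcal N_A[v]}h_u^{\ell-1},\qquad
h_v^\ell=\phi_\ell(h_v^{\ell-1},\bar h_v^{\ell-1}),\qquad
\Phi(A)=\frac1n\sum_v\psi(h_v^L).
\tag{1}
$$
The maps $\phi_\ell:\mathbb B^2\to\mathbb B$ are 1-Lipschitz for the norm $\|h\|+\|\bar h\|$. The readout $\psi:\mathbb B\to[-1,1]$ is also 1-Lipschitz. We denote this class by $\mathcal G(L,w)$.

Layers with another fixed Lipschitz constant $\Lambda\ge1$ reduce to this class. Scale $h^\ell$ by $\Lambda^{-\ell}$, and extend the rescaled maps to $\mathbb B$ by radial projection. This shows that $\Lambda^{-L}\Phi\in\mathcal G(L,w)$.

**Walk Statistics.** A *shape with $k$ steps* is a map $\tau:[k]\to\{0,\dots,k-1\}$ with $\tau(i)<i$. The associated walk draws $v_0$ uniformly from $[n]$. It then draws each $v_i$ uniformly from $\mathcal N_A[v_{\tau(i)}]$, using fresh randomness. A *$k$-step walk statistic*, with $k\ge1$, is a function
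$$
g(A)=\mathbb E\,F(v_0,\dots,v_k),\qquad F:[n]^{k+1}\to[-1,1],
\tag{2}
$$
where $F$ does not depend on $A$. Examples are $n^{-1}\operatorname{tr}P^k$ and $n^{-1}y^\top P^kx$ for $x,y\in[-1,1]^n$. Unused steps can always be appended to a shape.

## III. Problem Formulation

### A. Edge Error Model

Fix $\epsilon_1\in(0,1)$ and $b\ge0$, and let $0\le\epsilon_2\le b/n$. As in [3], the observed graph $\hat A$ is obtained by deleting each edge of $A$ with probability $\epsilon_1$ and inserting each non-edge with probability $\epsilon_2$. All pairs are treated independently.

We place this model on a path of noise levels. Put
$$t_*=\epsilon_1+\epsilon_2,\qquad q=\epsilon_2/t_*,$$
so that $nq\le b/\epsilon_1$. Let $\nu_t$ be the law under which each pair $e$ is present independently with probability
$$
\pi_e(t)=(1-t)A_e+tq.
\tag{3}
$$
Then $\nu_0$ is the point mass at $A$, and $\hat A\sim\nu_{t_*}$.

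For $t\in[t_*,1]$, we can generate a graph with law $\nu_t$ without knowing $A$. Replace each pair of $\hat A$, independently with probability $(t-t_*)/(1-t_*)$, by a fresh Bernoulli$(q)$ variable.

### B. Minimax Risk

An estimator sees $\hat A$, the error rates, the features and the network. We study
$$
\mathcal R_n(L,w)=\sup_{\Phi\in\mathcal G(L,w),\,x}\ \inf_{\hat\Phi}\ \sup_A\ \mathbb E|\hat\Phi-\Phi(A)|,
\tag{4}
$$
where $A$ ranges over all graphs on $[n]$.

The plug-in estimator fails even for the scalar network
$$
\Phi_{\rm ReLU}(A)=\frac1n\sum_v\big((Px)_v\big)_+.
\tag{5}
$$
On a perfect matching whose edges join features $+1$ and $-1$, the clean output is zero. Each positive node becomes isolated with probability at least $\epsilon_1(1-b/n)^n$. Hence $\mathbb E\,\Phi_{\rm ReLU}(\hat A)\ge c$.

## IV. Recovery of Walk Statistics

### A. Sensitivity to Edges and to the Noise Level

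Fix a graph $A$ and a $k$-step walk statistic $g$. The function
$$G(t)=\mathbb E_{B\sim\nu_t}\,g(B)$$
is a polynomial in $t$, and our target is $G(0)$. The first lemma shows that one sample measures $G(t)$ accurately.

**Lemma 1.** *For $t\in[0,1]$, we have $\operatorname{Var}_{B\sim\nu_t}g(B)\le8k^2/n$.*

*Proof.* See Appendix A. ∎

The degree of $G$ can grow with $n$ even when $k=1$. Nevertheless, $G$ is bounded on a complex disc, independently of the graph.

**Lemma 2.** *For $0<R<1$ and all complex $t$ with $|t|\le R$,*
$$
|G(t)|\le\left[e^{nq}\left(\frac2{1-R}+nq+1\right)\right]^k.
\tag{6}
$$

*Proof.* See Appendix A. ∎

### B. Extrapolation to Zero Noise

Set
$$
a_1=\frac{1+\epsilon_1}2,\quad a_2=\frac{1+a_1}2,\quad R=\frac{1+a_2}2,\quad
\theta=\frac{a_2-a_1}R,\quad M=\left\lfloor\frac{\log n}{4\log(2e/\theta)}\right\rfloor.
$$
For $j=0,\dots,M$, let $t_j=a_1+j(a_2-a_1)/M$ and $z_j=t_j/R$. Define
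$$
Q(z)=\prod_{j=0}^M\frac{z-z_j}{1-z_jz},\qquad c_j=-\frac{Q(0)}{z_jQ'(z_j)}.
$$
Since $t_j\ge t_*$, we can generate graphs $B_j\sim\nu_{t_j}$ from $\hat A$. For any function $f$ on graphs, put
$$
\mathcal Xf=\sum_{j=0}^Mc_jf(B_j).
\tag{7}
$$
This estimator is linear in $f$.

**Theorem 1 (Recovery of walk statistics).** *For every graph $A$ and every $k$-step walk statistic $g$,*
$$\mathbb E|\mathcal Xg-g(A)|\le C^kn^{-c}.$$

*Proof.* By the residue theorem,
$$
G(0)-\sum_jc_jG(t_j)=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{G(Rz)\,Q(0)}{z\,Q(z)}\,dz.
$$
We have $|Q|=1$ on the unit circle and $|Q(0)|\le(a_2/R)^{M+1}\le n^{-c}$. Lemma 2 therefore bounds the bias by $C^kn^{-c}$.

The points $z_j\in(0,1)$ have spacing $\theta/M$. Thus $|Q'(z_j)|\ge(\theta/M)^Mj!(M-j)!$. Since $|Q(0)/z_j|\le1$,
$$
\sum_j|c_j|\le\frac{(2M/\theta)^M}{M!}\le(2e/\theta)^M\le n^{1/4}.
$$
Lemma 1 and the triangle inequality give $\mathbb E|\mathcal Xg-\mathbb E\mathcal Xg|\le\sqrt8\,k\,n^{-1/4}$. This step does not require the graphs $B_j$ to be independent. ∎

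**Remark 1 (Why not extrapolate the network itself?).** The proof uses a bound at complex noise levels, which stability at real noise levels does not supply. We therefore apply (7) to a surrogate that approximates the network on every graph and satisfies Lemma 2 after rescaling. The approximation error is paid only at $A$, so the large weights $c_j$ do not amplify it.

## V. GNN Recovery

### A. A Low-Degree Surrogate

Estimating a mean to accuracy $\eta$ ordinarily takes order $\eta^{-2}$ samples. Fewer suffice if the procedure may use signed weights. A *signed kernel* $\mathcal K$ assigns a finite signed measure to each input. Its norm is the supremum of the total variation norms of these measures.

**Lemma 3.** *Let $0<\delta\le\eta\le1/2$. There are an integer*
$$N\le C\min\{\sqrt w/\eta,\ \eta^{-2}\}\log(1/\delta)$$
*and a signed kernel $\mathcal K$ from $\mathbb B^N$ to $\mathbb R^w$, of norm at most $e^N$, with the following property. For all i.i.d. $X_1,\dots,X_N\in\mathbb B$, the measure $\mathbb E\,\mathcal K(X_1,\dots,X_N;\cdot)$ is a probability measure. It gives mass at least $1-\delta$ to the ball of radius $\eta$ around $\mathbb EX_1$.*

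*Proof.* See Appendix B. ∎

Because the averaged kernel is a probability measure, it can be composed across layers like an ordinary randomized estimator.

**Proposition 1 (GNN surrogate).** *For an integer $J\ge1$, let*
$$
k(J)=\left\lceil CJ^{4L}\min\{w^{L/2}2^J,\ 4^J\}\right\rceil.
\tag{8}
$$
*For each $\Phi\in\mathcal G(L,w)$ there is a $k(J)$-step walk statistic $g$ such that*
$$|\Phi(B)-e^{k(J)}g(B)|\le(6^L+1)2^{-J}\quad\text{for every graph }B.$$
*The shape depends only on $L,w,J$. The function $F$ in (2) depends on the visited nodes only through their features.*

*Proof.* See Appendix C. ∎

### B. The Minimax Rate

Write
$$r_n(L,w)=\min\left\{\frac{w^{L/2}}{\log n},\ \frac1{\sqrt{\log n}}\right\}.$$

**Theorem 2 (Upper bound).** *For every $w\ge1$,*
$$\mathcal R_n(L,w)\le C\,r_n(L,w)\,(\log\log n)^{4L}.$$

*Proof.* Use $\hat\Phi=e^{k(J)}\mathcal Xg$, with $g$ from Proposition 1. By Theorem 1, its risk is at most
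$$
(6^L+1)2^{-J}+(eC)^{k(J)}n^{-c}.
\tag{9}
$$
Choose $c'>0$ so that the second term is at most $n^{-c/2}$ whenever $k(J)\le c'\log n$. Take the largest such $J$. It exists because $k(1)$ is bounded independently of $w$, and it is $O(\log\log n)$.

Maximality gives
$$\min\{w^{L/2}2^J,4^J\}\ge\kappa:=c''\log n/(\log\log n)^{4L}.$$
Thus $2^{-J}\le\min\{w^{L/2}/\kappa,\kappa^{-1/2}\}$. Substituting in (9) proves the claim. ∎

**Theorem 3 (Lower bound).** *For every $w\ge1$, we have $\mathcal R_n(L,w)\ge c\,r_n(L,w)$.*

*Proof.* See Appendix D. ∎

At fixed width, the risk is therefore $(\log n)^{-1+o(1)}$ for every fixed depth. Width raises the rate by the factor $w^{L/2}$ until $w^L$ reaches $\log n$. Beyond that point, the rate no longer depends on width.

### C. Specifications

*1) Training.* The average Lipschitz loss of a network has the form (1) after rescaling, if the labels are carried in additional coordinates. To minimize the clean loss, we need an estimate that holds for all networks at once.

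**Corollary 1 (Simultaneous recovery).** *Fix $w$, and allow constants to depend on it. There are estimators $\hat\Phi$, all computed from the same $\hat A$, such that for all $A$ and $x$,*
$$
\mathbb E\sup_{\Phi\in\mathcal G(L,w)}|\hat\Phi-\Phi(A)|\le C\,\frac{(\log\log n)^{4L+1}}{\log n}.
$$

*Proof.* Round the features to a $(1/\log n)$-net of $\mathbb B$ with at most $(3\log n)^w$ points. Each layer at most doubles the largest node error, so every output changes by at most $2^L/\log n$.

Apply Proposition 1 to the rounded features, and write $k=k(J)$. All networks use the same shape. Each $F$ is a combination, with coefficients in $[-1,1]$, of the indicators of at most $(3\log n)^{w(k+1)}$ feature sequences. Apply Theorem 1 to each indicator and use the linearity of $\mathcal X$. The expected supremum is at most
$$2^L/\log n+(6^L+1)2^{-J}+(eC)^k(3\log n)^{w(k+1)}n^{-c}.$$
Now take the largest $J$ with $k(J)\le c'\log n/\log\log n$, for a sufficiently small $c'$. ∎

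Minimizing $\hat\Phi$ over any subfamily thus gives an expected excess clean loss of at most twice this bound.

*2) One ReLU layer.* The network used in Theorem 3 depends on $n$. The logarithmic rate also holds for the fixed network (5).

**Proposition 2.** *The risk (4), with the network fixed to $\Phi_{\rm ReLU}$, is $\Theta(1/\log n)$.*

*Proof.* See Appendix E. ∎

*3) Graph filters and the spectrum.* Let $\mu_A$ be the empirical distribution of the eigenvalues of $P$. Estimating it in the Wasserstein distance $W_1$ amounts to estimating $n^{-1}\operatorname{tr}f(P)$ for all 1-Lipschitz filters $f$ simultaneously.

**Proposition 3.** *With the supremum taken over all graphs on $[n]$,*
$$\inf_{\hat\mu}\sup_A\mathbb E\,W_1(\hat\mu,\mu_A)=\Theta(1/\log n).$$

*Proof.* See Appendix F. ∎

## VI. Conclusion and Discussion

One noisy copy of an arbitrary graph determines the pooled output of a fixed-depth Lipschitz mean-aggregation GNN up to a vanishing error. This remains true when most edges are missing. The best possible convergence is logarithmic, and its dependence on the architecture is governed by $w^L$.

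Theorems 2 and 3 leave a gap of $(\log\log n)^{4L}$. The results are statistical, and we make no running-time claim. We assume known error rates; unknown rates are not identifiable from one copy in general [8]. Growing depth and a growing number of false edges per node are not covered.

Normalization is essential. With sum aggregation, the one-layer instance of Appendix D has a constant signal, so no consistent estimator exists over all graphs.

## Appendix A: Sensitivity of Walk Statistics

Both proofs generate step $i$ from an independent uniform ordering of $[n]$. On a graph $B$, the node $v_i$ is the first member of $\mathcal N_B[v_{\tau(i)}]$ in that ordering.

*Proof of Lemma 1.* For an edge $e$ of $B$, let $p_e(B)$ be the probability that the walk traverses $e$. If it does not, the same orderings produce the same walk on $B-e$. Hence
$$|g(B)-g(B-e)|\le2p_e(B),\qquad\sum_{e\in B}p_e(B)\le k.$$

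The initial distribution is bounded pointwise by $(d_u/n)_u$, and this vector is invariant under a walk step. Thus $\Pr(v_i=u)\le d_u/n$ for every $i$. A given step therefore traverses a given directed edge with probability at most $1/n$. It follows that $p_e(B)\le2k/n$.

The difference $g(B+e)-g(B-e)$ does not depend on $B_e$. The Efron–Stein inequality gives
$$
\begin{aligned}
\operatorname{Var}g(B)&\le\sum_e\pi_e(1-\pi_e)\,\mathbb E\big(g(B+e)-g(B-e)\big)^2\\
&\le\mathbb E\sum_{e\in B}4p_e(B)^2\le\frac{8k^2}n.\qquad∎
\end{aligned}
$$

*Proof of Lemma 2.* For complex $t$, give each pair the weights $\pi_e(t)$ for presence and $1-\pi_e(t)$ for absence. Then $G(t)$ is the sum of $g(B)$ against the product weights.

Fix the orderings, and compute the walk by a decision tree that inspects each pair at most once. At step $i$, let $u=v_{\tau(i)}$. Scan the ordering up to the first node that equals $u$ or is already known to be adjacent to $u$. Let $e_1,\dots,e_r$, with $r<n$, be the uninspected pairs at $u$ met before that point. Inspect them in order until one is present.

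Given the history, the absolute weights of the possible outcomes of this step sum to
$$
\sum_{j=1}^r|\pi_{e_j}|\prod_{j'<j}|1-\pi_{e_{j'}}|+\prod_{j=1}^r|1-\pi_{e_j}|.
\tag{10}
$$
For an edge of $A$, we have $|\pi_e|\le2$ and $|1-\pi_e|=|t|(1-q)\le R$. For a non-edge, we have $|\pi_e|\le q$ and $|1-\pi_e|\le1+q$.

In any term of (10), the absent non-edges contribute a factor of at most $e^{nq}$. Apart from this factor, the terms that stop at an edge of $A$ sum to at most $2\sum_{j\ge0}R^j$. Those that stop at a non-edge sum to at most $nq$, and the final term is at most one. Thus (10) is at most the bracket in (6).

By induction over the steps, the absolute leaf weights sum to at most the $k$th power of that bracket. Uninspected pairs contribute a factor of one, since their two weights sum to one. Using $|F|\le1$ and averaging over the orderings proves (6). ∎

## Appendix B: Mean Estimation with Signed Kernels

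*Proof of Lemma 3.* Write $\mu=\mathbb EX_1$. If $w\ge\eta^{-2}$, use the point mass at the sample mean. Its expected error is at most $N^{-1/2}$. By McDiarmid's inequality, the error is at most $(1+\sqrt{2\log(1/\delta)})/\sqrt N$ with probability at least $1-\delta$. This proves the claim in that case.

Now suppose $w<\eta^{-2}$, and set
$$
s=\frac{\sqrt w+\sqrt{2\log(2/\delta)}}{2\eta},\qquad T=2\sqrt{\log(32s/\delta)},\qquad
r=\lceil e^2sT+\log(32/\delta)\rceil.
$$
Since $\sqrt w\le1/\eta\le1/\delta$, we have $T\le C\sqrt{\log(1/\delta)}$. Hence $N=2r$ satisfies the required bound.

**An ideal law.** Let $\gamma$ be the standard Gaussian density on $\mathbb R^w$, and let $\mathcal F$ be the unitary Fourier transform. For
$$\chi_0(u)=\sqrt{\gamma(u)}\,e^{\mathrm is\langle u,\mu\rangle},$$
the function $|\mathcal F\chi_0|^2$ is the Gaussian density with mean $s\mu$ and covariance $I/4$. By Gaussian concentration, it gives mass at least $1-\delta/2$ to the ball of radius $s\eta$ around $s\mu$.

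**A polynomial law.** Let $[y]_T$ denote $y$ clipped to $[-T,T]$, and put $a(u)=\mathbb E[\langle u,X_1\rangle]_T$. For a standard normal $Z$, Jensen's inequality gives
$$
\int|a(u)-\langle u,\mu\rangle|^2\gamma(u)\,du\le\mathbb E(|Z|-T)_+^2\le4e^{-T^2/2}=\left(\frac\delta{16s}\right)^2.
$$
Define
$$p(y)=(1-\delta/32)\sum_{j=0}^r\frac{(\mathrm iy)^j}{j!}.$$
For real $|y|\le sT$, the Taylor remainder of $e^{\mathrm iy}$ is at most $(esT/(r+1))^{r+1}\le\delta/32$. On this interval, $|p(y)|\le1$ and $|p(y)-e^{\mathrm iy}|\le\delta/16$.

It follows that $\chi(u)=\sqrt{\gamma(u)}\,p(sa(u))$ satisfies $\|\chi\|_2\le1$ and $\|\chi-\chi_0\|_2\le\delta/8$. With $\boldsymbol\delta_0$ denoting the point mass at zero,
$$
|\mathcal F\chi(\xi)|^2\,d\xi+(1-\|\chi\|_2^2)\,\boldsymbol\delta_0
\tag{11}
$$
is a probability measure. By Cauchy–Schwarz, its density is within $\delta/4$ of $|\mathcal F\chi_0|^2$ in $L^1$. It therefore gives mass at least $1-\delta$ to the ball above.

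**The kernel.** For $\mathbf y=(y_1,\dots,y_r)\in\mathbb B^r$, put
$$
\chi_{\mathbf y}(u)=(1-\delta/32)\sqrt{\gamma(u)}\sum_{j=0}^r\frac{(\mathrm is)^j}{j!}\prod_{i=1}^j[\langle u,y_i\rangle]_T.
$$
Then $\|\chi_{\mathbf y}\|_2\le e^{sT}$, and its average over i.i.d. inputs is $\chi$. Assign to two tuples $\mathbf y,\mathbf y'$ the signed measure
$$
\operatorname{Re}\big(\mathcal F\chi_{\mathbf y}\,\overline{\mathcal F\chi_{\mathbf y'}}\big)\,d\xi
+\big(1-\operatorname{Re}\langle\chi_{\mathbf y},\chi_{\mathbf y'}\rangle\big)\boldsymbol\delta_0.
$$
Its norm is at most $1+2e^{2sT}\le e^N$. Its average over independent tuples is (11). Pushing it forward by $\xi\mapsto\xi/s$ completes the proof. ∎

## Appendix C: The GNN Surrogate

*Proof of Proposition 1.* A *randomized feature* $H$ assigns a probability law to each graph $B$ and node $v$. We say that it has *cost at most $k$* if there are a shape with $k$ steps and a signed kernel $\mathcal K$ of norm at most $e^k$ such that, for all $B$ and $v$, this law equals
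$$\mathbb E\big[\mathcal K(x_{v_0},\dots,x_{v_k};\cdot)\mid v_0=v\big].$$
We use four rules.

1. Applying a fixed map to $H$ does not increase its cost. The kernel is pushed forward by that map.
2. Costs add when we form an independent pair. The shapes are joined at their roots, and the kernels are multiplied.
3. Evaluating $H$ at a uniform member of $\mathcal N_B[v]$ adds one to the cost. A new root is placed above the shape.
4. If $H$ is $\mathbb B$-valued with cost at most $k$, the estimate of its mean from Lemma 3 has cost at most $N(k+1)$. Take $N$ copies by Rule 2 and compose with the kernel of that lemma.

Set
$$\delta=\frac{2^{-J}}{6LJ(J+1)},\qquad\delta_\ell=\ell(J+1)\delta,\qquad q_{\ell,j}=\min\{w^{\ell/2}2^j,4^j\}.$$
For $0\le\ell\le L$ and $0\le j\le J$, we construct $\mathbb B$-valued features $H_{\ell,j}$ of cost at most $(CJ^4)^\ell q_{\ell,j}$ such that, at every graph and node,
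$$
\Pr\big(\|H_{\ell,j}-h_v^\ell\|>6^\ell2^{-j}\big)\le\delta_\ell.
\tag{12}
$$
The errors are propagated by the usual layerwise Lipschitz recursion [4], [6]. For $\ell=0$, take $H_{0,j}=x_v$, which has cost zero.

**Multilevel decomposition.** Suppose layer $\ell-1$ has been constructed, and put $a=6^{\ell-1}$. Let $D_0=H_{\ell-1,0}$. For $1\le i\le j$, form $H_{\ell-1,i}-H_{\ell-1,i-1}$ from independent copies. Let $D_i$ be its projection onto the ball of radius $3a2^{-i}$.

By (12), this projection acts with probability at most $2\delta_{\ell-1}$, and it moves its argument by at most two. Telescoping gives, at every node $u$,
$$
\Big\|\sum_{i=0}^j\mathbb ED_i-h_u^{\ell-1}\Big\|\le a2^{-j}+(4j+2)\delta_{\ell-1}\le2a2^{-j}.
\tag{13}
$$

**Aggregation.** For each $i\le j$, evaluate the $\mathbb B$-valued feature $D_i/(3a2^{-i})$ at a uniform member of $\mathcal N_B[v]$. Estimate its mean by Rule 4, with accuracy $\eta_i=2^{i-j}/(J+1)$ and failure probability $\delta$. Note that $\delta\le\eta_i\le1/2$.

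Undo the scalings, add the estimates, and project onto $\mathbb B$. Call the result $\bar H$. Except with probability $(J+1)\delta$, the estimation errors sum to at most $3a2^{-j}$. Together with (13), this gives
$$\|\bar H-\bar h_v^{\ell-1}\|\le5a2^{-j}.$$
Using an independent copy of $H_{\ell-1,j}$, set $H_{\ell,j}=\phi_\ell(H_{\ell-1,j},\bar H)$. Then (12) holds at layer $\ell$.

**Cost.** Since $\log(1/\delta)\le CJ$, the $i$th estimate uses at most $CJ^3q_{1,j-i}$ copies. Moreover,
$$q_{1,j-i}\,q_{\ell-1,i}\le q_{\ell,j}.$$
Summing over $i\le j$ and adding the cost of $H_{\ell-1,j}$ proves the cost bound.

**Readout.** By (12),
$$\Big|\frac1n\sum_v\mathbb E\psi(H_{L,J})-\Phi(B)\Big|\le6^L2^{-J}+2\delta_L\le(6^L+1)2^{-J}.$$
Let $\mathcal K$ represent $H_{L,J}$, and take $F=e^{-k(J)}\int\psi\,d\mathcal K$. Then $|F|\le1$. The maps $\phi_\ell$ entered only through Rule 1, so the shape does not depend on the network. ∎

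## Appendix D: The Lower Bound

All lower bounds use two reductions.

First, it suffices to treat deletions at rate $\epsilon_1$ without insertions. From such an observation, one can delete further edges to reach the rate $\epsilon_1/(1-\epsilon_2)$, and then add every pair with probability $\epsilon_2$. The result has the law of $\hat A$.

Second, we use Le Cam's method. Suppose two priors on graphs give observation laws within total variation $1/4$. Suppose also that the target lies, with probability at least $0.9$ under the respective priors, in two sets at distance $\Delta$. Then every estimator has worst-case risk at least $c\Delta$.

*Proof of Theorem 3.* For a large constant $C_1$, set
$$
w'=\min\{w,\lfloor(\log n)^{1/L}\rfloor\},\quad m=\left\lceil\frac{C_1(\log n)^{1/L}}{w'}\right\rceil,\quad k=mw',\quad s=\lceil w'/100\rceil.
$$
Thus $k=\Theta((\log n)^{1/L})$. Divide $[k]$ into $w'$ groups of size $m$, and let $\operatorname{gr}(i)$ be the group of $i$.

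**A code.** There are a subspace $\mathcal C\subseteq\mathbb F_2^{w'}$ and a vector $z$ with two properties. Any $s-1$ coordinates of a uniform element of $\mathcal C$ are jointly uniform, and $z$ has Hamming distance at least $s$ from $\mathcal C$.

For $s=1$, take $\mathcal C=\{0\}$ and $z\ne0$. Otherwise $w'>100$, and a Hamming ball of radius $s-1$ has at most $2^{0.1w'}$ points. We can therefore greedily choose $w'$ columns in $\mathbb F_2^{\lfloor w'/2\rfloor}$, any $s-1$ of which are linearly independent. Let $\mathcal C$ be the row space of this matrix. The balls of radius $s-1$ around $\mathcal C$ cover at most $2^{0.6w'}$ points, so $z$ exists.

**Sharing a bit.** Consider a complete $k$-ary tree with leaves at level $0$ and root at level $L$. Give the root a bit $\beta$, and proceed downwards. A node with bit $\beta'$ draws $y$ uniformly from $\mathcal C+\beta'z$. Its children in group $a$ receive uniform bits conditioned to have parity $y_a$. All draws use fresh randomness.

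Erase each leaf independently with probability $\epsilon_1$. Call a leaf *exposed* if it is not erased. A group is exposed if all its members are, and an internal node is exposed if at least $s$ of its groups are.

Fix the erasure pattern. We claim that the law of the observed leaves below an unexposed node does not depend on that node's bit. By induction, this law depends only on the bits of the exposed children. In an unexposed group, these children form a proper subset, so their bits are uniform and independent of $y$. The exposed groups involve at most $s-1$ coordinates of $y$, which are uniform for either bit. This proves the claim.

Let $e^{-\lambda_\ell}$ be the probability that a level-$\ell$ node is exposed. Then $\lambda_0=-\log(1-\epsilon_1)$. A union bound over sets of $s$ groups gives, inductively for large $C_1$,
$$\lambda_\ell\ge ms\lambda_{\ell-1}-w'\log2\ge k\lambda_{\ell-1}/200.$$
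Increasing $C_1$ if necessary, the root is exposed with probability at most $n^{-2}$.

**The graph.** We replicate the upper levels of the tree so that the root bit affects a constant fraction of the nodes. Create a common pool of level-0 nodes $(j,\beta')$, for $j\in[k]$ and $\beta'\in\{0,1\}$. Such a node has bit $\beta'$ and direction $\operatorname{gr}(j)$.

A *block* has nodes $(\ell,\mathbf i)$, where $\ell\in[L]$ and $\mathbf i\in[k]^{L-1}$, and its own independent sharing of $\beta$.

- The node $(\ell,\mathbf i)$ carries the bit at the tree address $(i_{L-1},\dots,i_\ell)$. For $\ell=L$, this is the root bit.
- Its direction is $\operatorname{gr}(i_\ell)$ if $\ell<L$, and $1$ if $\ell=L$.
- For $\ell<L$, it is joined to every $(\ell+1,\mathbf i')$ such that $\mathbf i'$ agrees with $\mathbf i$ outside coordinate $\ell$.
- A level-1 node is also joined to the pool nodes $(j,\beta_j)$, where $\beta_1,\dots,\beta_k$ are the bits of its leaves.

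Use as many blocks as fit, and leave the remaining nodes isolated. At least $n/(2L)$ nodes have level $L$.

Only the edges to the pool depend on the sharing, and deleting one of them erases exactly one leaf. A union bound over the blocks shows that the observation laws for $\beta=0$ and $\beta=1$ are within total variation $1/n$.

**The network.** Put $u=1/(L+2)$ and
$$\alpha_\ell=\frac u{10}\left(\frac{\sqrt s}{2k+1}\right)^\ell.$$
The *anchor* of a node of level $\ell$ and direction $a$ is $(\ell+1)u\,\mathbf e_a$. The leftover nodes have anchor and state zero. Distinct anchors are at distance at least $u$.

We prescribe the following states. A level-$\ell$ node equals its anchor before layer $\ell$. From layer $\ell$ onwards, it equals its anchor plus $\alpha_\ell\beta'\mathbf e_a$, where $\beta'$ is its bit. The states at layer zero do not depend on the sharing, and we use them as the features.

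Let $S_{\ell,a}$ be the set of prescribed inputs $(h_v^{\ell-1},\bar h_v^{\ell-1})$ at nodes of level $\ell$, direction $a$ and bit one, over all graphs in the two supports. Every prescribed input to layer $\ell$ at any other kind of node is at distance at least $\alpha_\ell$ from each point of $S_{\ell,a}$. There are three cases.

1. If the anchors differ, the first components are at distance at least $u-\alpha_0$.
2. Suppose the anchors agree. For $\ell<L$, the $k$ upper neighbors of a node share one anchor. If these upper anchors differ, the aggregated messages are at distance at least $ku/(2k+1)-2\alpha_0\ge\alpha_0$.
3. Otherwise, only the bits differ. Count the lower neighbors with bit one in each group. The two count vectors have parities in $\mathcal C$ and $\mathcal C+z$, so they differ in at least $s$ coordinates. The aggregated messages are at distance at least $\alpha_{\ell-1}\sqrt s/(2k+1)=\alpha_\ell$.

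The prescribed states are therefore produced by the layers
$$\phi_\ell(h,\bar h)=h+\sum_a\mathbf e_a\Big(\alpha_\ell-\operatorname{dist}\big((h,\bar h),S_{\ell,a}\big)\Big)_+,$$
where empty sets contribute zero. The summands have disjoint supports, so $\phi_\ell$ is 2-Lipschitz. It maps into $\mathbb B$, because anchors have norm at most $1-u$.

Take the readout
$$\psi(h)=\big(\alpha_L-\|h-((L+1)u+\alpha_L)\mathbf e_1\|\big)_+.$$
It equals $\alpha_L\beta$ at level $L$ and zero at all other nodes. After the rescaling of Section II, the network lies in $\mathcal G(L,w)$. Its outputs under the two priors differ by at least
$$\frac{2^{-L}\alpha_L}{2L}\ge c\,\frac{(w')^{L/2}}{\log n}\ge c'\,r_n(L,w).$$
Le Cam's method completes the proof. ∎

## Appendix E: One ReLU Layer

We use the following consequence of Jackson's theorem. For every 1-Lipschitz $f$ on $[-1,1]$ with $f(0)=0$, and every $k\ge1$, there is a polynomial $p(y)=\sum_{j=0}^kp_jy^j$ with
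$$
\sup_{[-1,1]}|f-p|\le C/k,\qquad\sum_j|p_j|\le C^k.
\tag{14}
$$
The coefficient bound follows by expanding the bounded polynomial $p$ in Chebyshev polynomials.

*Proof of Proposition 2.* The quantity $n^{-1}\sum_v(Px)_v^j$ is a walk statistic whose shape is a star with $j$ steps. Theorem 1 and (14) give risk at most $C/k+C^kn^{-c}$. Taking $k=\lfloor c'\log n\rfloor$ proves the upper bound.

For the lower bound, let $M=\lceil C_2\log n\rceil$ and consider the Bernstein polynomial
$$\mathcal B(y)=\sum_{i=0}^M\Big(\frac iM-\frac12\Big)_+\binom Mi y^i(1-y)^{M-i}.$$
It is 1-Lipschitz on $[0,1]$, and there $\mathcal B(y)\ge(y-1/2)_+$ by Jensen's inequality. Only terms with $i>M/2$ appear. Hence $|\mathcal B(y)|\le2^{-M}$ for complex $|y|\le1/64$.

Define a real symmetric sequence $(\omega_j)_{|j|\le M}$ by
$$\sum_j\omega_jz^j=\mathcal B\Big(-\frac{(z-1)^2}{4z}\Big).$$
At $z=e^{\mathrm i\vartheta}$, this equals $\mathcal B(\sin^2(\vartheta/2))$. Its derivative in $\vartheta$ is at most $1/2$ in absolute value, so Parseval's identity and Cauchy–Schwarz give $\|\omega\|_1\le2$. Evaluating at $\vartheta=0$ and $\vartheta=\pi$ gives $\sum_j\omega_j=0$ and $\|\omega\|_1\ge1/2$.

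The Fejér identity $|j|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos j\vartheta}{1-\cos\vartheta}\,d\vartheta$ now yields
$$
\sum_j\omega_j\,j_+=-\frac1{4\pi}\int_{-\pi}^\pi\frac{\mathcal B(\sin^2(\vartheta/2))}{1-\cos\vartheta}\,d\vartheta\le-c.
\tag{15}
$$
Normalize the positive and negative parts of $\omega$ to obtain two laws for an integer $j$.

Create $3M$ nodes with feature $+1$ and $3M$ with feature $-1$. Every other node has feature zero and independently draws $j$ from the chosen law. It joins uniformly chosen sets of $2M+j$ positive nodes and $2M-j$ negative nodes. Its output is $2j_+/(4M+1)$. By (15), the pooled outputs under the two priors are separated by $c/M$, up to fluctuations of order $n^{-1/2}+M/n$.

After deletion, the two surviving neighbor counts of such a node are sufficient statistics for its observed edges. Up to a bounded factor, the difference of their generating functions is
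$$\sum_j\omega_jU^{2M+j}V^{2M-j},\qquad U=\epsilon_1+(1-\epsilon_1)\zeta,\quad V=\epsilon_1+(1-\epsilon_1)\zeta'.$$
We bound it on $|\zeta|=|\zeta'|=1$.

If both $\zeta$ and $\zeta'$ are within $1/10$ of one, then $|(U-V)^2/(4UV)|\le1/64$. The sum is then at most $2^{-M}$ in modulus. Otherwise, the identity $|U|^2=1-\epsilon_1(1-\epsilon_1)|\zeta-1|^2$ and its analogue for $V$ give $\min\{|U|,|V|\}\le1-c$. The sum is then at most $2(1-c)^M$ in modulus.

Each of the $O(M^2)$ coefficients is therefore at most $Ce^{-cM}$. The full observation laws are within total variation $CnM^2e^{-cM}$, which is below $1/4$ for large $C_2$. Le Cam's method gives risk at least $c/M$. ∎

## Appendix F: The Spectrum

*Proof of Proposition 3.* The upper bound uses moment matching, as in [26], [27]. The $j$th moment of $\mu_A$ is the average $j$-step return probability, which is a walk statistic. Estimate the first $k$ moments by (7). Let $\hat\mu$ be a probability measure on $[-1,1]$ that minimizes the largest discrepancy from these estimates.

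Since $\mu_A$ is a candidate, the moments of $\hat\mu$ and $\mu_A$ differ by at most twice the largest estimation error. Kantorovich duality, (14) and Theorem 1 give
$$\mathbb E\,W_1(\hat\mu,\mu_A)\le C/k+C^kn^{-c}.$$
Take $k=\lfloor c'\log n\rfloor$.

For the lower bound we compare cycles of lengths $M$ and $2M$, a pair also used in [28]. Let $M=\lceil C_3\log n\rceil$. On $\mathbb Z_M\times\mathbb F_2$, join $(i,y)$ to $(i+1,y+\beta_i)$, where the bits $\beta_i$ are uniform subject to having parity $\beta$. This block consists of two $M$-cycles if $\beta=0$, and of one $2M$-cycle if $\beta=1$. Use $\lfloor n/(2M)\rfloor$ independent blocks, and leave the other nodes isolated.

If both edges at some position of a block are deleted, the observed block does not depend on $\beta$. The two observation laws are thus within total variation $n(1-\epsilon_1^2)^M$, which is below $1/4$ for large $C_3$.

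On a cycle of length $r$, the eigenvalues of $P$ are $(1+2\cos\vartheta)/3$ with $\vartheta=2\pi j/r$. Define
$$f\Big(\frac{1+2\cos\vartheta}3\Big)=\frac{\sin^2\vartheta\,\cos(M\vartheta)}{3M},$$
and extend it by zero to $[-1,-1/3]$. Differentiation shows that $f$ is 1-Lipschitz. Its spectral average is $1/(6M)$ on an $M$-cycle and zero on a $2M$-cycle.

The blocks contain at least half of the nodes, so the two spectral distributions are at $W_1$ distance at least $1/(12M)$. Le Cam's method completes the proof. ∎
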